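# A Short Proof of the Convergence Rate of AutoGD

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoGD is a gradient descent method that tries three neighbouring learning rates at each iteration and keeps the best one. Surjanovic, Bouchard-Côté and Campbell showed that it matches the rate of tuned gradient descent, up to a constant, on smooth objectives that are unimodal along the gradient. We give a short proof of their theorem under the same assumptions and with the same constants. The proof fixes one reference learning rate and shows that each iteration either achieves a fixed multiple of the squared gradient norm in descent or moves the learning rate closer to the reference. The same argument improves the constants and recovers convergence to stationarity and the local linear rate.

## 1 INTRODUCTION

Gradient descent (GD) on an $L$-smooth objective performs well when its learning rate is of order $1/L$. Since $L$ is seldom known, it is useful to have methods that find this scale by themselves. AutoGD [1] does so by comparing a baseline learning rate with its two neighbours on a geometric grid. The main guarantee of [1] is the nonasymptotic theorem in its Section 4.2. It gives an $O(1/t)$ bound on the smallest squared gradient norm, and a linear rate under the Polyak–Łojasiewicz (PŁ) condition. Neither bound depends on the Armijo constant, which is very small in practice.

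The proof in [1] uses three lemmas. The first expresses the descent through an integral of the Hessian. The second compares the proposed learning rates pairwise, using five Taylor bounds and four thresholds. It deduces that the baseline stays above a floor after a warm-up period, and then applies a pigeonhole count. The third uses unimodality to turn this count into descent.

In this work we replace these with a single lemma about one iteration (Lemma 5). We fix a *reference learning rate* on the algorithm's own grid and track the number of grid steps between it and the baseline. Because the reference is a rate that AutoGD can propose, no quantitative comparison between proposals is needed. Because the distance treats small and large baselines alike, the proof needs no floor and no warm-up period. Smoothness enters only through a one-sided bound on a first derivative. The complete argument is in Sections B.1 and B.2, and it invokes no outside result.

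**Related work.** The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep its idea of showing that about half of the iterations give sufficient descent, its use of unimodality for large learning rates, and its final summation. A preliminary variant of AutoGD was analyzed in [2], with additional assumptions and a rate that loses a logarithm of the condition number.

Balancing increases of a step size against decreases is a standard technique, used for example by Nesterov [3]. Cartis and Scheinberg [4] also use it, and they place their threshold on the grid of attainable step sizes. Potentials that penalize the logarithmic distance of the step size from a good range were used for evolution strategies by Akimoto, Auger and Glasmachers [5]. A recent analysis in that setting uses three step-size regimes and a reference step size [6]. Our count is a deterministic instance of these ideas.

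Finally, locating the minimizer of a unimodal function by comparing values goes back to Kiefer [7], and Fridovich-Keil and Recht [8] apply this to line search on a geometric grid. The passage from sufficient descent to a linear rate is due to Polyak [9]. Our contribution is the one-step lemma that brings these ideas together for AutoGD.

## 2 SETUP

Throughout, $f:\mathbb R^d\to\mathbb R$ is differentiable and normalized so that $\inf f=0$. We write $x_t$ for the iterates and $g_t=\nabla f(x_t)$. Smoothness and the PŁ condition are recalled in Section A.

All results below hold for every initial point $x_0$ and initial learning rate $\gamma_0>0$. In particular, they hold for the random initialization used in [1].

## 3 AUTOGD

Fix a scaling factor $c>1$ and an Armijo constant $0<\eta<1$. (The range considered in [1] is $0<\eta<(c+1)/(c^2+1)$.) At iteration $t$, the *candidates* are $\gamma_t/c$, $\gamma_t$ and $c\gamma_t$, where $\gamma_t$ is the baseline learning rate. A learning rate $s>0$ is *valid* if

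$$f(x_t-sg_t)\le f(x_t)-\eta s\|g_t\|^2 .$$

If $g_t=0$, then neither $x_t$ nor $\gamma_t$ changes. Otherwise, AutoGD makes one of two moves.

- **Accept.** If some candidate is valid, let $s$ be the valid candidate that minimizes $f(x_t-sg_t)$, with ties going to the smallest. Set $(x_{t+1},\gamma_{t+1})=(x_t-sg_t,\,s)$.
- **Reject.** If no candidate is valid, set $(x_{t+1},\gamma_{t+1})=(x_t,\,\gamma_t/c^2)$.

This is Algorithm 1 of [1]. There, rejection is written as the extra option $s=0$, which loses to every valid candidate when $g_t\neq0$. Note that $f(x_t)$ never increases and that $\gamma_t$ stays on the grid $\{c^j\gamma_0:j\in\mathbb Z\}$.

### 3.1 Importance of the smaller neighbour

The selected learning rate may overshoot the exact line search minimizer, even when the baseline does not decrease.

**Counterexample.** Let $f(x)=x^2/2$, $c=2$, $\eta\le 2/5$, $x_t\ne0$ and $\gamma_t=6/5$. The three candidates lead to $\frac25x_t$, $-\frac15x_t$ and $-\frac75x_t$. The middle one is valid and is selected. Thus $\gamma_{t+1}=\gamma_t=6/5$, whereas the line search minimizer is $1$.

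The proof of the last lemma of [1] infers from $\gamma_{t+1}\ge\gamma_t$ that $\gamma_t$ is at most the line search minimizer, so that step needs a small repair. The theorem is unaffected. Our proof works with the smaller neighbour of the selected rate.

## 4 THEORY

We state the results here and prove them in Section B. They involve a free parameter $b$, which belongs to the analysis and is not an input to the algorithm.

**Definition (Admissible scale).** Given $L>0$, a number $b>0$ is *admissible* if

$$(c+1)Lb\le 2\qquad\text{and}\qquad cLb\le 2(1-\eta). \tag{1}$$

For admissible $b$, we write $a=b(1-Lb/2)>0$.

### 4.1 Nonasymptotics

We use the unimodality assumption of [1], which covers convex and quasi-convex objectives.

**Assumption U.** Each $x\in\mathbb R^d$ has a $\gamma^\star(x)\in[0,\infty]$ such that $s\mapsto f(x-s\nabla f(x))$ is nonincreasing for $0\le s\le\gamma^\star(x)$ and nondecreasing for $s>\gamma^\star(x)$.

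**Theorem 1.** *Let $f$ be $L$-smooth and satisfy Assumption U, and let $b$ be admissible. For every $t>t_0=\lceil|\log_c(\gamma_0/b)|\rceil$,*

$$\min_{\tau=0,\dots,t}\|\nabla f(x_\tau)\|^2\le\frac2a\cdot\frac{f(x_0)}{t-t_0}.$$

*If in addition $f$ is $\mu$-PŁ, then*

$$f(x_t)\le f(x_0)\,(1-2\mu a)^{(t-t_0)/2}.$$

The theorem of [1] corresponds to one choice of $b$.

**Corollary 2** (Nonasymptotic theorem of [1]). *Let $f$ be $L$-smooth and satisfy Assumption U, and let $0<\eta<(c+1)/(c^2+1)$. Put*

$$\underline\gamma=\frac{2(c-1)}{L(c^2+1)},\qquad t_0=\left\lceil\left|\log_c(\gamma_0/\underline\gamma)\right|\right\rceil .$$

*For every $t>t_0$,*

$$\min_{\tau=0,\dots,t}\|\nabla f(x_\tau)\|^2\le\frac{L(c^2+1)^2}{(c-1)(c^2-c+2)}\cdot\frac{f(x_0)}{t-t_0}.$$

*If in addition $f$ is $\mu$-PŁ, then*

$$f(x_t)\le f(x_0)\left(1-\frac{4(c-1)(c^2-c+2)}{(c^2+1)^2}\,\frac{\mu}{L}\right)^{(t-t_0)/2}.$$

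A larger $b$ gives better constants. If $\eta\le1/(c+1)$, then $b=2/(L(c+1))$ is admissible and $a=2c/(L(c+1)^2)$. For the defaults $c=2$ and $\eta=10^{-4}$, the constant in the gradient bound drops from $25L/4$ to $9L/2$. The contraction factor drops from $1-\frac{16}{25}\frac\mu L$ to $1-\frac89\frac\mu L$, and $t_0$ changes by at most one.

### 4.2 Asymptotics

The same lemma gives two asymptotic theorems of [1]. Neither is needed for Theorem 1. The first requires no unimodality and now comes with a rate.

**Theorem 3.** *If $f$ is $L$-smooth, then $\nabla f(x_t)\to0$. Moreover, Theorem 1 holds without Assumption U if $a$ is replaced by $\eta b$.*

The second requires smoothness only near the limit.

**Theorem 4.** *Suppose that $x_t\to x^\star$. Suppose also that, on a ball of radius $\epsilon_0>0$ about $x^\star$, $f$ is twice differentiable with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$. Then, for every admissible $b$,*

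$$f(x_t)-f(x^\star)=O\big((1-2\mu a)^{t/2}\big).$$

Taking $b=\underline\gamma$ gives the local rate of [1], whose statement presumes $f(x^\star)=0$. It also removes the $\epsilon$ loss in the curvature constants there. That loss comes from extending $f$ to a globally strongly convex function, a step that we do not need.

## 5 DISCUSSION

The rate of AutoGD follows from one observation: an iteration that fails to give sufficient descent moves the baseline toward a fixed good learning rate. This yields the theorem of [1] in full, together with sharper constants and local and non-unimodal versions.

We have not revisited the results of [1] on almost sure avoidance of saddles and maxima, which rest on a separate measure-theoretic argument. We also do not claim that the factor $1/2$ in the exponent is optimal. A natural next question is whether a reference learning rate can be used to analyze the quasi-Newton variants proposed in [1].

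---

# Supplementary Materials

## A Definitions

**Definition (Smooth function).** For $L>0$, we call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz in the Euclidean norm.

**Definition (PŁ function).** For $\mu>0$, and with $\inf f=0$, we call $f$ *$\mu$-PŁ* if $\|\nabla f(x)\|^2\ge2\mu f(x)$ for all $x$.

## B Proofs

### B.1 AutoGD basic behaviour

Fix an admissible $b$. The *reference learning rate* $r$ is the unique point of the grid $\{c^j\gamma_0:j\in\mathbb Z\}$ in $[b,cb)$. Define integers $k_t$ by

$$\gamma_t=c^{k_t}r .$$

Call iteration $t$ *good* if $f(x_{t+1})\le f(x_t)-a\|g_t\|^2$.

**Lemma 5.** *Let $f$ be $L$-smooth and satisfy Assumption U. For each $t$, at least one of the following holds:*

1. *iteration $t$ is good and $|k_{t+1}|\le|k_t|+1$;*
2. *$|k_{t+1}|\le|k_t|-1$.*

*Proof.* If $g_t=0$, the first alternative holds. Otherwise, let

$$\varphi(s)=\frac{f(x_t)-f(x_t-sg_t)}{\|g_t\|^2}.$$

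A rate $s$ is valid when $\varphi(s)\ge\eta s$, and AutoGD maximizes $\varphi$ over the valid candidates. By smoothness, for $s\ge0$,

$$\varphi'(s)=\frac{g_t^\top\nabla f(x_t-sg_t)}{\|g_t\|^2}\ge1-Ls,\qquad\text{and so}\qquad\varphi(s)\ge s\left(1-\frac{Ls}{2}\right). \tag{2}$$

Combining (2) with (1) and $b\le r<cb$ gives three facts.

- **(a)** Every $s\in(0,r]$ is valid, since $1-Ls/2\ge1-Lcb/2\ge\eta$.
- **(b)** $\varphi$ is strictly increasing on $[0,b]$, since $Lb<1$.
- **(c)** $\varphi(r)\ge a$, since $r(1-Lr/2)-a=(r-b)\big(1-L(r+b)/2\big)\ge0$.

*Case $|k_t|\le1$.* Here $r$ is a candidate, and it is valid by (a). So AutoGD accepts a rate $s$ with $\varphi(s)\ge\varphi(r)\ge a$. An accepted step changes $k_t$ by at most one, so the first alternative holds.

*Case $k_t\le-2$.* Every candidate is at most $r/c<b$. By (a) and (b), the largest is accepted. Thus $k_{t+1}=k_t+1$, and the second alternative holds.

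*Case $k_t\ge2$.* If the baseline decreases, then $0\le k_t-2\le k_{t+1}<k_t$, and the second alternative holds. Otherwise, AutoGD accepts some $s\in\{\gamma_t,c\gamma_t\}$, and $u=s/c\ge r$ is also a candidate. If $\varphi(u)\ge\varphi(s)$, then $\varphi(u)\ge\eta s>\eta u$, so $u$ would be valid and preferred to $s$. Hence $\varphi(u)<\varphi(s)$.

Since $\varphi$ is nonincreasing beyond $\gamma^\star(x_t)$, this forces $u\le\gamma^\star(x_t)$. So $\varphi$ is nondecreasing on $[0,u]$, and

$$\varphi(s)>\varphi(u)\ge\varphi(r)\ge a .$$

The first alternative therefore holds. ∎

### B.2 AutoGD nonasymptotics

*Proof of Theorem 1.* Let $n$ be the number of good iterations among $0,\dots,t-1$. Since $k_0=\lfloor\log_c(\gamma_0/b)\rfloor$, we have $|k_0|\le t_0$. By Lemma 5,

$$0\le|k_t|\le|k_0|+n-(t-n),\qquad\text{and so}\qquad n\ge\frac{t-|k_0|}2\ge\frac{t-t_0}{2}. \tag{3}$$

The objective never increases. Summing the descent over the good iterations therefore gives

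$$n\,a\min_{\tau=0,\dots,t}\|g_\tau\|^2\le f(x_0)-f(x_t)\le f(x_0),$$

which proves the first bound.

Now let $f$ be $\mu$-PŁ. We may assume $f(x_0)>0$, since otherwise $f(x_t)=0$ for all $t$. By (2) and the PŁ condition, $0\le f(x_0-bg_0)\le(1-2\mu a)f(x_0)$, so $1-2\mu a\in[0,1)$. Each good iteration satisfies

$$f(x_{\tau+1})\le f(x_\tau)-a\|g_\tau\|^2\le(1-2\mu a)f(x_\tau).$$

Hence $f(x_t)\le(1-2\mu a)^nf(x_0)$, and (3) gives the second bound. ∎

*Proof of Corollary 2.* The choice $b=\underline\gamma$ is admissible, because

$$(c+1)L\underline\gamma=\frac{2(c^2-1)}{c^2+1}<2,\qquad cL\underline\gamma=2\left(1-\frac{c+1}{c^2+1}\right)<2(1-\eta).$$

For this choice,

$$a=\underline\gamma\left(1-\frac{c-1}{c^2+1}\right)=\frac{2(c-1)(c^2-c+2)}{L(c^2+1)^2}.$$

Substituting into Theorem 1 gives both bounds. ∎

### B.3 AutoGD asymptotics

*Proof of Theorem 3.* Fix an admissible $b$. Assumption U was used only at the end of the last case of Lemma 5, to bound $\varphi(s)$ from below for an accepted $s\ge r$. Without it, validity still gives $\varphi(s)\ge\eta s\ge\eta b$. Also, $a\ge\eta b$ by (1). So Lemma 5 and the proof of Theorem 1 apply with $\eta b$ in place of $a$.

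To show that $g_t\to0$, we may assume that $g_t$ never vanishes, since otherwise the iterates stop at a stationary point. By the first two cases of Lemma 5, $k_t$ increases when $k_t\le-2$ and falls by at most one when $|k_t|\le1$. It never falls by more than two. By induction, $k_t\ge\min\{k_0,-2\}$, so $\gamma_t\ge\delta$ for some $\delta>0$ and all $t$.

Each rejection divides the baseline by $c^2$, so infinitely many steps are accepted. Each accepted step lowers $f$ by at least $\eta\gamma_{t+1}\|g_t\|^2\ge\eta\delta\|g_t\|^2$. Since $f\ge0$, we have $g_t\to0$ along the accepted iterations. A rejection does not move the iterate, so its gradient equals that of the next accepted iteration. Hence $g_t\to0$. ∎

*Proof of Theorem 4.* On the given ball $B$, the function $f$ is $L$-smooth and $\mu$-strongly convex. In particular, it is unimodal along every segment in $B$.

At iteration $t$, the proof of Lemma 5 needs smoothness only on the segment from $x_t$ to $x_t-rg_t$, and unimodality only on the segment from $x_t$ to $x_{t+1}$. We have $x_t\to x^\star$ and $g_t\to\nabla f(x^\star)$. So both segments lie in $B$ for all $t$ from some $T$ onward, provided that

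$$cb\,\|\nabla f(x^\star)\|<\epsilon_0 . \tag{4}$$

In that case, the count (3), started at time $T$, shows that at least $(t-T-|k_T|)/2$ of the iterations $T,\dots,t-1$ are good.

First apply this with an admissible $b$ small enough to satisfy (4). There are then infinitely many good iterations. Since $f\ge0$, we have $g_t\to0$ along them, and so $\nabla f(x^\star)=0$. It follows that (4) holds for every admissible $b$.

For $x\in B$, strong convexity gives

$$0\le f(x)-f(x^\star)\le\nabla f(x)^\top(x-x^\star)-\frac\mu2\|x-x^\star\|^2\le\frac{\|\nabla f(x)\|^2}{2\mu}.$$

Each good iteration from time $T$ onward therefore multiplies $f(x_t)-f(x^\star)$ by at most $1-2\mu a$. This factor lies in $(0,1)$, because $\mu\le L$ and $a<1/(2L)$. No iteration increases the gap, so the count above gives the stated rate. ∎
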